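# The Price of Bandit Feedback in Non-stationary Reinforcement Learning under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2023) study episodic MDPs with deterministic drifting rewards and a Bellman-complete function class of dynamic Bellman Eluder (DBE) dimension $d$. Over $K$ episodes, a reward drift of $L_\theta$ per episode costs their algorithm order $KL_\theta$ under full information and order $KL_\theta^{1/4}$ under bandit feedback. We determine how much of this gap is necessary. Under bandit feedback, the optimal cost for classes of log-size $\Lambda\le d$ is $K\sqrt d\,(\Lambda L_\theta)^{1/3}$. This holds even though rewards are observed without noise, the transitions never change, and the learner knows every local variation budget. However, if the reward function is revealed in a *single* episode, the cost falls to $\widetilde O(Kd^{3/2}L_\theta)$, and the factor $d^{3/2}$ is optimal. For linear and tabular MDPs, the linear dependence on $L_\theta$ needs no revealed episode.

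## 1 Introduction

In non-stationary reinforcement learning (RL), rewards and transitions change between episodes, and the learner competes with the optimal policy of each episode. Feng et al. (2023) analyzed this problem under general function approximation through the DBE dimension and the algorithm SW-OPEA.

Their guarantees depend sharply on the feedback. If each reward function is revealed in full, the total reward variation $\Delta_R$ enters the regret additively (their Theorem 5.2). If only the collected rewards are seen, the bound contains the term $K\sqrt d\,(\Lambda L_\theta)^{1/4}$ (their Corollary 5.7).

Standard lower bounds do not explain this gap. They hide a moving reward in observation noise, whereas the rewards in this model are deterministic. They also do not cover learners that are told the exact local variation, as SW-OPEA is. We therefore ask:

> *When rewards are deterministic, how much of the cost of bandit feedback is unavoidable, and how much extra feedback removes it?*

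There are two difficulties. (a) A lower bound must hide the optimal action from exact observations while keeping completeness and a small DBE dimension. (b) An algorithm must learn transitions from a long history and rewards from a short one, although the function class describes only their combined effect.

Our contributions are as follows.

**Structure:** We introduce an *anchor*, a single known reward function for which completeness holds. An anchor splits each Bellman backup into two terms that do not depend on the current reward and one term that can be tracked almost without noise.

**Algorithm:** We design Anchored Penalized Optimism (APO), whose regret under bandit feedback is linear in the reward variation.

**Theory:** We prove matching lower bounds. For constant horizon, fixed transitions, known local variation and $\log^2K\lesssim d=\Lambda\le\sqrt K$, the minimax dynamic regret is the minimum of $K$ and the following.

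| Reward functions revealed | Minimax dynamic regret |
|---|---|
| none | $\Theta(d\sqrt K+d^{5/6}\Delta_R^{1/3}K^{2/3})$ |
| only the first | $\widetilde\Theta(d\sqrt K+d^{3/2}\Delta_R)$ |
| all (upper bound of Feng et al.) | $\Theta(d\sqrt K+\Delta_R)$ |

**Analysis:** We prove an eluder inequality for drifting targets. We also construct a class of small eluder dimension in which drift conceals an optimal action that never changes.

### 1.1 Related Work

**Non-stationary MDPs:** Dynamic regret of order $\Delta^{1/3}K^{2/3}$, for total variation $\Delta$, is known for bandits (Besbes et al., 2014), tabular MDPs (Mao et al., 2021) and linear MDPs (Wei and Luo, 2021). The last result follows from a black-box reduction, and our Proposition 5.3 is a routine use of its near-stationarity idea. For linear bandits, the optimal dimension factor is $d^{2/3}$ (Cheung et al., 2022). Wang et al. (2026) and Hu et al. (2026) give recent results for parametric models. When rewards are noisy, the exponent $1/3$ cannot be improved.

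**Non-stationary bandits with little noise:** Wei et al. (2016) and Zhang (2026) prove variance-dependent bounds, and Qian and Wei (2026) study deterministic losses. These works are the closest to ours in exploiting determinism. They concern unstructured arms and have no transitions.

**General function approximation:** We build on the eluder argument of Russo and Van Roy (2013) and the GOLF algorithm of Jin et al. (2021). Maximizing value minus an empirical penalty follows Liu et al. (2023).

**Lower-bound techniques:** Amplification of sup-norm errors by $\sqrt d$ is known for misspecified models (Du et al., 2020; Lattimore et al., 2020). Our instances are exactly realizable in every episode. Foster et al. (2022) use an unrestricted adversary to simulate mixtures of models, whereas ours must move slowly. We borrow the idea of refreshing shares from proactive secret sharing (Herzberg et al., 1995), and we use a soft-covering argument in the spirit of Wyner (1975) and Cuff (2016).

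## 2 Preliminaries

### 2.1 Non-stationary MDPs

There are $K\ge2$ episodes of length $H$, each starting at $x_1$. Episode $k$ has kernels $P_h^k$ and deterministic rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. The rewards are chosen before the episode and may depend on earlier trajectories. Under bandit feedback, the learner sees only $z_h^k=(x_h^k,a_h^k)$ and $r_h^k(z_h^k)$.

Let $V_k^\pi$ be the value of policy $\pi$ in episode $k$, and let $V_k^*=\max_\pi V_k^\pi$. The dynamic regret is
$$\text{D-Regret}(K)=\sum_{k=1}^K\big(V_k^*-V_k^{\pi^k}\big).$$
We measure non-stationarity by
$$L\ge\max_{k,h}\sup_z\|(P_h^k-P_h^{k-1})(\cdot|z)\|_1,\qquad L_\theta\ge\max_{k,h}\|r_h^k-r_h^{k-1}\|_\infty,\qquad \Delta_R=\sum_{k,h}\|r_h^k-r_h^{k-1}\|_\infty .$$
The two maxima equal the average variation budgets of Feng et al. The bound $L\le2$ is known.

After episode $k$, the learner also knows a *clock* $u_h^k$, with $u_h^1=0$ and
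$$\|r_h^k-r_h^{k-1}\|_\infty\le u_h^k-u_h^{k-1}\le1 .$$
Let $U=\sum_hu_h^K$. The local budgets of Feng et al., taken with window one, give a clock with $U=\Delta_R$. Knowledge of $L_\theta$ alone gives a clock with $U\le HKL_\theta$.

### 2.2 Function Approximation

The learner has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where functions in $\mathcal F_h$ take values in $[0,H-h+1]$, and $f_{H+1}=0$. Write
$$V_{f_h}(x)=\max_af_h(x,a),\qquad \mathcal T_h^kf_{h+1}=r_h^k+P_h^kV_{f_{h+1}} .$$
Let $\Lambda\ge\max_h\log|\mathcal F_h|$. For an infinite class that is compact in sup norm, $|\mathcal F_h|$ denotes the size of a $1/K$-net.

**Assumption 2.1 (Completeness).** $\mathcal T_h^k\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $k$ and $h$.

By backward induction, $\mathcal F$ then contains the optimal action-value function $Q_k^*$ of every episode.

A sequence $z_1,\dots,z_n$ is *$\eta$-independent* for a class $\Phi$ if, for each $i$, some $\phi\in\Phi$ has $\sum_{j<i}\phi(z_j)^2\le\eta^2$ and $|\phi(z_i)|>\eta$. Let $\dim(\Phi,\theta)$ be the greatest length of an $\eta$-independent sequence with $\eta\ge\theta$.

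**Definition 2.2 (DBE dimension for point masses; Feng et al., 2023).** Let $\Phi_h=\{f_h-\mathcal T_h^kf_{h+1}:f\in\mathcal F,\ k\in[K]\}$. The DBE dimension at scale $\theta$ is $\max_h\dim(\Phi_h,\theta)$.

Throughout, $d\ge1$ is a known bound on the DBE dimension at scale $1/\sqrt K$, and $\iota=9+\Lambda+\log(HK/\delta)$.

## 3 Anchored Bellman Operators

Consider a block of consecutive episodes, renumbered to start from $1$.

**Definition 3.1 (Anchor).** An anchor for the block is a reward function $r^0$, determined before episode 1 and known to the learner after it, such that the operators $\mathcal T_h^0f_{h+1}=r_h^0+P_h^1V_{f_{h+1}}$ satisfy completeness. Their residuals are included in $\Phi_h$.

Anchors arise in two ways.

- If $r^1$ is revealed, then $r^0=r^1$ is an anchor, and the DBE dimension is unchanged.
- In a linear MDP of dimension $\tilde d$, with the usual bounded linear class, $r^0=0$ is an anchor. Indeed, all backups and residuals remain linear with bounded coefficients. Hence $d,\Lambda=\widetilde O(\tilde d)$ (Russo and Van Roy, 2013).

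Fix any reference function $f^\circ\in\mathcal F$.

**Lemma 3.2.** If $\sup_z\|(P_h^k-P_h^1)(\cdot|z)\|_1\le\zeta$, then every $f\in\mathcal F$ satisfies
$$\big\|\mathcal T_h^kf_{h+1}-\big(\mathcal T_h^0f_{h+1}-\mathcal T_h^0f_{h+1}^\circ+\mathcal T_h^kf_{h+1}^\circ\big)\big\|_\infty\le H\zeta .$$

*Proof.* The difference equals $(P_h^k-P_h^1)(V_{f_{h+1}}-V_{f^\circ_{h+1}})$. ∎

The first two terms can be learned from the whole block. The third moves with the reward, but it is only one function for each $h$. All three lie in $\mathcal F_h$, so the error in each is a Bellman residual controlled by the DBE dimension.

## 4 Algorithm

APO restarts every $w=\min\{K,\lfloor(\iota/L^2)^{1/3}\rfloor\}$ episodes. With fixed transitions there is only one block. Its parameters are
$$\beta=CH^2\iota,\qquad \zeta=\sqrt{\iota/w}\ge Lw,\qquad \nu=\sqrt{dw/\beta},$$
where $C$ is a large absolute constant. All sums below run within the current block.

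**Confidence sets.** Relabel past transitions with the anchor:
$$Y_h^t(f)=r_h^0(z_h^t)+V_{f_{h+1}}(x_{h+1}^t).$$
Let $\mathcal B_h^k(f)$ consist of those $g\in\mathcal F_h$ whose loss $\sum_{t<k}(g(z_h^t)-Y_h^t(f))^2$ is within $\beta$ of the minimum over $\mathcal F_h$.

**Denoised observations.** Run exponential weights over $\mathcal F_h$ (or its net), with square loss, learning rate $1/(2H^2)$ and labels $Y_h^t(f^\circ)$. Let $\hat g_h^t$ be its weighted-average prediction at $z_h^t$, made before that label is used. Set
$$\hat y_h^t=r_h^t(z_h^t)-r_h^0(z_h^t)+\hat g_h^t .$$
This estimates $\mathcal T_h^tf^\circ_{h+1}(z_h^t)$ with *total* squared error $O(\beta)$ over the block. This is where we use deterministic rewards.

**Tracking penalty.** For $p\in\mathcal F_h$, let
$$\mathrm{Pen}_h^k(p)=\sum_{t<k}\frac{\big(|p(z_h^t)-\hat y_h^t|-(u_h^{k-1}-u_h^t)\big)_+^2}{k-t}.$$
Disagreement with an old observation is free as long as drift can explain it.

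**Algorithm 1: APO (one block)**

1. Play any policy in episode 1.
2. In episode $k\ge2$, choose $(f^k,g^k,g^{\circ k},p^k)$ among the tuples $(f,g,g^\circ,p)\in\mathcal F^4$ to maximize
$$V_{f_1}(x_1)-\nu\sum_h\mathrm{Pen}_h^k(p_h),$$
subject to the following constraints for every $h$:
$$g_h\in\mathcal B_h^k(f),\qquad g_h^\circ\in\mathcal B_h^k(f^\circ),\qquad \|f_h-(g_h-g_h^\circ+p_h)\|_\infty\le H\zeta .$$
3. Play the greedy policy of $f^k$, or any policy if the program is infeasible. Record the trajectory and its rewards.

As with SW-OPEA, we make no claim of computational efficiency.

## 5 Theoretical Guarantees

### 5.1 Main Results

**Theorem 5.1 (Dynamic regret of APO).** Suppose that Assumption 2.1 holds and that every block has an anchor. With probability at least $1-\delta$,
$$\text{D-Regret}(K)=O\Big(\log(HK)\Big[H^2\sqrt{d\iota K}+H^2K\sqrt d\,(\iota L)^{1/3}+d^{3/2}U\Big]\Big).$$
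In particular, with fixed transitions and $U=\Delta_R$, revealing $r^1$ alone gives regret $\widetilde O(H^2\sqrt{d\iota K}+d^{3/2}\Delta_R)$.

Using the anchor $r^0=0$ gives the following.

**Corollary 5.2.** In linear MDPs with deterministic rewards and known $L$ and $L_\theta$, bandit feedback alone permits regret
$$\widetilde O\big(H^2\tilde d\sqrt K+H^2K\tilde d^{5/6}L^{1/3}+HK\tilde d^{3/2}L_\theta\big).$$

Some information about when the reward moves is needed for a linear rate. Given only a total budget, even noiseless bandits have regret of order $\sqrt{\Delta_RK}$ (Wei et al., 2016).

Without an anchor, restarting already improves the exponent $1/4$ to $1/3$.

**Proposition 5.3.** Suppose that Assumption 2.1 holds and that a bound $\bar U\in[U,HK]$ is known. Let $\bar L=L+\bar U/(HK)$. Under bandit feedback, GOLF with restarts has, with probability at least $1-\delta$, regret
$$O\big(H^2\sqrt{d\iota K}+H^2K\sqrt d\,(\iota\bar L)^{1/3}\big).$$

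The next theorem gives the corresponding lower bounds.

**Theorem 5.4 (Lower bounds).** There are absolute constants $c,C_0>0$ for which the following holds. Let
$$C_0\log^2K\le d\le\sqrt K,\qquad C_0\log K\le\Lambda\le d,\qquad L_\theta\in[0,1].$$
In each case below there is a class $\mathcal F$ with $\log|\mathcal F_h|\le\Lambda$, and a family of oblivious environments, such that:

- $H=3$, the transitions are fixed, and the rewards are deterministic;
- Assumption 2.1 holds, and the DBE dimension is at most $d$ at every scale;
- the reward drift is at most $L_\theta$ per episode, and $\Delta_R\le KL_\theta$.

Every learner, even if given all distances $\|r_h^k-r_h^t\|_\infty$ in advance, has at least the following expected regret on some member of the family.

**(a)** Under bandit feedback: $\ c\min\{K,\ \sqrt{d\Lambda K}+K\sqrt d\,(\Lambda L_\theta)^{1/3}\}$.

**(b)** Under bandit feedback with $r^1$ revealed: $\ c\min\{K,\ \sqrt{d\Lambda K}+K\sqrt d\,\Lambda L_\theta\}$.

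Part (a) matches Proposition 5.3, with $\delta=1/K$, up to an absolute constant. Thus the exponent $1/4$ in the bandit bound of Feng et al. can be raised to $1/3$ and no further, and the factor $\sqrt d$ must remain. Part (b), at $\Lambda=d$, matches Theorem 5.1 up to one logarithm.

The last row of the table in Section 1 also needs a lower bound. Its first term comes from Appendix C.1. For the second, take two actions with rewards $\frac12\pm\frac{L_\theta}2$, and choose the better one by a fresh coin flip in each episode. The expected regret is $KL_\theta/2$.

### 5.2 Proof Sketch of Theorem 5.4

**Step I.** Each basic function equals $\sqrt q$ at one optimal action, where $q\asymp d$, and has random signs elsewhere. The signs carry enough information about the optimal action to keep the eluder dimension below $d$.

**Step II.** Each optimal action has about $e^{\ell}$ sign patterns, where $\ell\asymp\Lambda$. A random one looks uniform until the learner has gathered about $\ell$ nats of information. The environment drifts to a fresh pattern before this happens.

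**Step III.** With exact observations, a pattern survives for $w\asymp\Lambda$ episodes. Its amplitude can therefore be $\epsilon\asymp L_\theta\Lambda$, and the hidden gap is of order $\sqrt d\,\epsilon$. This gives (b).

**Step IV.** For (a), we add a fixed, state-dependent offset to the reward and cancel it in expectation through the transition. Bellman backups do not see the offset. States almost never repeat, so to the learner it acts as noise. A pattern now survives for $\Lambda/\epsilon^2$ episodes, which allows $\epsilon\asymp(\Lambda L_\theta)^{1/3}$. Subtracting one revealed reward function removes all the offsets.

## 6 Conclusion and Future Work

Under completeness and bounded DBE dimension, deterministic rewards with bandit feedback still force a cube-root dependence on drift. One revealed reward function restores linear dependence, with an optimal factor $d^{3/2}$.

Three questions remain. For $\Lambda\ll d$, we only locate that factor between $\sqrt d\,\Lambda$ and $d^{3/2}$. We have not optimized the dependence on $H$. Finally, Theorem 5.1 uses ordinary completeness, and we do not know whether it extends to the generalized completeness assumption of Feng et al.

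# Appendix

## A Proofs of the Upper Bounds

### A.1 Supporting Lemmas

**Lemma A.1 (Regression).** Let $Y_t\in[0,H]$ be adapted, and let $v_t,v_t^*\in[0,H]$ be predictable. Put $b_t=\mathbb E_{t-1}Y_t-v_t^*$. With probability at least $1-\delta'$, for all $k$,
$$\tfrac12\sum_{t\le k}(v_t-v_t^*)^2\le\sum_{t\le k}\big[(v_t-Y_t)^2-(v_t^*-Y_t)^2\big]+4\sum_{t\le k}b_t^2+2H^2\log\tfrac1{\delta'} .$$

*Proof.* Let $D_t=v_t-v_t^*$ and $\varepsilon_t=Y_t-\mathbb E_{t-1}Y_t$. The bracket equals $D_t^2-2D_tb_t-2D_t\varepsilon_t$, and $2D_tb_t\le D_t^2/4+4b_t^2$. By Hoeffding's lemma,
$$\exp\Big(\frac1{2H^2}\sum_{t\le k}\big(2D_t\varepsilon_t-D_t^2/4\big)\Big)$$
is a supermartingale. Ville's inequality finishes the proof. ∎

We apply this lemma with a union bound over blocks, steps and pairs in $\mathcal F_h\times\mathcal F_{h+1}$, so that $\log(1/\delta')=O(\iota)$. For infinite classes, passing to $1/K$-nets changes each sum by $O(H)$.

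In the next two lemmas, $\Phi$ is bounded by $H$ and satisfies $\dim(\Phi,1/\sqrt K)\le d$. Also $n\le K$ and $\phi_1,\dots,\phi_n\in\Phi$.

**Lemma A.2 (Jin et al., 2021, Lemma 41).** If $\sum_{t<k}\phi_k(z_t)^2\le\beta'$ for all $k\le n$, then
$$\sum_{k\le n}|\phi_k(z_k)|=O\big(\sqrt{d\beta'n}+H\min\{d,n\}+\sqrt n\big).$$

**Lemma A.3 (Eluder inequality under drift).** Let $0=u_1\le\dots\le u_n$ and $J=\lceil\log_2(H\sqrt K)\rceil$. Define
$$\psi_{k,t}=\big(|\phi_k(z_t)|-2(u_k-u_t)\big)_+,\qquad W=\sum_{t<k\le n}\frac{\psi_{k,t}^2}{k-t}.$$
Then
$$\sum_{k\le n}|\phi_k(z_k)|\le\sqrt n+4dH+8Jd^{3/2}u_n+\sqrt{32dJnW}.$$

*Proof.* Terms of size at most $1/\sqrt K$ contribute at most $\sqrt n$. Fix $\epsilon=2^j/\sqrt K$ with $0\le j<J$, and call $k$ *large* if $|\phi_k(z_k)|\in(\epsilon,2\epsilon]$.

Partition $[n]$ by the value of $\lfloor4\sqrt d\,u_k/\epsilon\rfloor$. This gives at most $1+4\sqrt d\,u_n/\epsilon$ intervals. Within each, $2(u_k-u_t)\le\epsilon/(2\sqrt d)$.

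Consider an interval $I$ with $m$ large indices. Process them in order, placing $k$ in the first bucket, possibly empty, on which $\sum_t\phi_k(z_t)^2\le\epsilon^2$. Each bucket is an $\epsilon$-independent sequence, so it holds at most $d$ indices. On each bucket that $k$ skips, the triangle inequality gives
$$\Big(\sum_t\psi_{k,t}^2\Big)^{1/2}>\epsilon-\sqrt d\cdot\frac{\epsilon}{2\sqrt d}=\frac\epsilon2 .$$
The total number of skips is at least $\sum_{i\le m}(i/d-1)_+\ge(m-d)_+^2/(2d)$.

Let $W_{\epsilon,I}$ be the part of $W$ with $k$ large and $t,k\in I$. Since $k-t\le|I|$, we have $W_{\epsilon,I}\ge\epsilon^2(m-d)_+^2/(8d|I|)$. Hence the large indices in $I$ contribute at most
$$2\epsilon m\le2\epsilon d+\sqrt{32d|I|W_{\epsilon,I}} .$$
Sum over $I$ and $\epsilon$. The first terms total at most $4dH+8Jd^{3/2}u_n$. For the second terms, apply Cauchy–Schwarz with $\sum|I|=Jn$ and $\sum W_{\epsilon,I}\le W$. ∎

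Finally, if $\pi^k$ is greedy for $f^k$, telescoping along the trajectory gives
$$V_{f_1^k}(x_1)-V_k^{\pi^k}=\sum_h\mathbb E\big[(f_h^k-\mathcal T_h^kf_{h+1}^k)(z_h^k)\big].\tag{1}$$
The expectation is conditional on everything chosen before the trajectory of episode $k$. By Azuma's inequality, replacing these expectations by their realized values costs $O(H^2\sqrt{K\iota})$ over all episodes. We make this replacement below.

### A.2 Proof of Theorem 5.1

Assume $d\le w$, since otherwise the claimed bound is at least of order $HK$. Fix a block, and shift its clock to start at zero.

**Concentration.** The conditional mean of $Y_h^t(f)$ is within $H\zeta$ of $\mathcal T_h^0f_{h+1}(z_h^t)$, and $wH^2\zeta^2=H^2\iota$. Lemma A.1 therefore gives, for all $f,h,k$,
$$\mathcal T_h^0f_{h+1}\in\mathcal B_h^k(f),\qquad \sum_{t<k}(g-\mathcal T_h^0f_{h+1})(z_h^t)^2=O(\beta)\quad\text{for all }g\in\mathcal B_h^k(f).\tag{2}$$
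The square loss on $[0,H]$ is $1/(2H^2)$-exp-concave, so exponential weights has regret at most $2H^2\Lambda$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Define
$$e_h^t=|\hat g_h^t-\mathcal T_h^0f_{h+1}^\circ(z_h^t)|+H\zeta .$$
Lemma A.1 with $v_t=\hat g_h^t$ gives $\sum_t(e_h^t)^2=O(\beta)$. Therefore
$$A_h:=\sum_k\sum_{t<k}\frac{(e_h^t)^2}{k-t}=O(\beta J).$$
For $t\le k$, the difference $\mathcal T_h^kf^\circ_{h+1}(z_h^t)-\hat y_h^t$ equals
$$(r_h^k-r_h^t)(z_h^t)+(P_h^k-P_h^1)V_{f^\circ_{h+1}}(z_h^t)+\big(\mathcal T_h^0f^\circ_{h+1}(z_h^t)-\hat g_h^t\big).$$
It follows that
$$|\mathcal T_h^kf^\circ_{h+1}(z_h^t)-\hat y_h^t|\le u_h^k-u_h^t+e_h^t.\tag{3}$$

**Optimism.** By completeness, (2) and Lemma 3.2, the tuple
$$f=Q_{k-1}^*,\qquad g_h=\mathcal T_h^0f_{h+1},\qquad g_h^\circ=\mathcal T_h^0f_{h+1}^\circ,\qquad p_h=\mathcal T_h^{k-1}f_{h+1}^\circ$$
is feasible in episode $k\ge2$. By (3), its penalties at step $h$ sum over $k$ to at most $A_h$.

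Let $\Pi_h=\sum_k\mathrm{Pen}_h^k(p_h^k)$. The first episode costs at most $H$, and $\sum_{k\ge2}(V_k^*-V_{k-1}^*)\le H$. By (1), the regret of the block is at most
$$2H+\sum_h\Big[\nu A_h-\nu\Pi_h+\sum_{k\ge2}(f_h^k-\mathcal T_h^kf_{h+1}^k)(z_h^k)\Big].\tag{4}$$

**Residuals.** Feasibility and Lemma 3.2 give, pointwise,
$$|f_h^k-\mathcal T_h^kf_{h+1}^k|\le|g_h^k-\mathcal T_h^0f_{h+1}^k|+|g_h^{\circ k}-\mathcal T_h^0f_{h+1}^\circ|+|p_h^k-\mathcal T_h^kf_{h+1}^\circ|+2H\zeta .$$
All three differences on the right lie in $\Phi_h$. By (2) and Lemma A.2, the first two sum along the trajectories to $O(\sqrt{d\beta w})$. So does the term $2H\zeta$.

For the third, apply Lemma A.3 with $\phi_1=0$ and $\phi_k=p_h^k-\mathcal T_h^kf_{h+1}^\circ$. By (3),
$$\psi_{k,t}\le\big(|p_h^k(z_h^t)-\hat y_h^t|-(u_h^{k-1}-u_h^t)\big)_++e_h^t .$$
Thus $W\le2\Pi_h+2A_h$, and
$$\sqrt{32dJwW}\le\frac{\nu W}{2}+\frac{16dJw}\nu\le\nu\Pi_h+\nu A_h+\frac{16dJw}\nu .$$

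The term $\nu\Pi_h$ cancels in (4). With $\nu=\sqrt{dw/\beta}$, the block has regret $O(JH\sqrt{d\beta w}+Jd^{3/2}U')$, where $U'$ is its total clock advance. There are at most $2K/w$ blocks, and
$$K/\sqrt w=O\big(\sqrt K+KL^{1/3}\iota^{-1/6}\big).$$
Summing over blocks proves the theorem. ∎

### A.3 Proof of Proposition 5.3

Define $w$ and $\zeta$ as in Section 4, with $\bar L$ in place of $L$. End a block after $w$ episodes, or as soon as $\sum_hu_h^k$ has advanced by more than $H\zeta$ within it. Since $\bar Lw\le\zeta$, there are at most $1+K/w+\bar U/(H\zeta)\le3K/w$ blocks.

In each block, run GOLF with labels $r_h^t(z_h^t)+V_{f_{h+1}}(x_{h+1}^t)$. That is, maximize $V_{f_1}(x_1)$ over those $f$ for which every $f_h$ has loss within $\beta$ of the minimum.

In every episode of the block except possibly the last,
$$\|\mathcal T_h^kf_{h+1}-\mathcal T_h^1f_{h+1}\|_\infty\le2H\zeta,\qquad\text{and hence}\qquad |V_k^*-V_1^*|\le2H^2\zeta .$$
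Lemma A.1 shows that $Q_1^*$ stays feasible and that $\sum_{t<k}(f_h^k-\mathcal T_h^1f_{h+1}^k)(z_h^t)^2=O(\beta)$. By (1) and Lemma A.2, the block has regret
$$O\big(H\sqrt{d\beta w}+wH^2\zeta+H^2\big)=O\big(H^2\sqrt{d\iota w}\big).$$
Summing over blocks proves the claim. ∎

## B A Function Class That Hides Its Maximizer

The hypotheses of Theorem 5.4 force $K$ to be large when $C_0$ is large. We use two published inequalities.

**Distance to a subspace** (Rudelson and Vershynin, 2013, Corollary 3.1). There is an absolute $c_0\in(0,1)$ with the following property. Let $X\in\mathbb R^n$ have independent coordinates with mean $0$, variance $1$ and magnitude at most $2$. For any fixed subspace $E$ with $\dim E\le n/2$,
$$\mathbb P\big(\mathrm{dist}(X,E)<\sqrt n/2\big)\le2e^{-c_0n}.\tag{5}$$

**Lower tail** (Maurer, 2003). For i.i.d. nonnegative $X_1,\dots,X_M$ and $\rho>0$,
$$\mathbb P\Big(\frac1M\sum_jX_j<\mathbb EX_1-\rho\sqrt{\mathbb EX_1^2}\Big)\le e^{-M\rho^2/2}.\tag{6}$$

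### B.1 Construction

Set
$$N=8K,\qquad n=\lfloor d/2\rfloor,\qquad \ell=\lfloor c_0\Lambda/50\rfloor,\qquad M=\lceil K^6e^\ell\rceil,$$
and let $q$ be the largest perfect square that is at most $n/2500$. Then $q\asymp d$ and $\ell\asymp\Lambda$.

An *atom* is a triple $\alpha=(a,i,j)\in[N]\times\{0,\dots,K\}\times[M]$. Give each atom an independent uniform sign vector $\xi_\alpha\in\{\pm1\}^N$. Let $g_\alpha$ be $\xi_\alpha$ with coordinate $a$ replaced by $\sqrt q$. Write $g[v]=\sum_\alpha v_\alpha g_\alpha$ and $\xi[v]=\sum_\alpha v_\alpha\xi_\alpha$.

Fix a positive integer $Z\le K^2$, and let $G=[-1,1]\cap Z^{-1}\mathbb Z$. Let $\mathcal V$ be the set of vectors with entries in $G$, at most four of them nonzero. Let $\mathcal V_+\subset\mathcal V$ contain the nonnegative vectors with at most two nonzero entries and sum at most one. Then
$$\mathcal V_+-\mathcal V_+\subseteq\mathcal V,\qquad \log|\mathcal V|\le4\ell+48\log K\le5\ell\le\Lambda .$$

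A *schedule* is a sequence of nonnegative vectors $\omega_k\in G^{\{0,\dots,K\}}$. Each has at most two nonzero entries and has sum $s_k\le1$. Let $R\le K$ bound the number of rounds in which any one index has positive weight.

A *channel* is a family of distributions $(Q_m)_{m\in G}$ on at most $K^3$ outcomes. Let $\kappa$ satisfy
$$\sum_y\big(\sqrt{Q_m(y)}-\sqrt{Q_{m'}(y)}\big)^2\le\kappa\qquad\text{for all }m,m'\in G .$$

A schedule and a channel define a game. Draw $a\in[N]$ and $j_0,\dots,j_K\in[M]$ independently and uniformly, and set
$$\mu_k=\sum_i\omega_{k,i}\,g_{(a,i,j_i)} .$$
In round $k$, the learner plays $b_k\in[N]$. If $b_k\ne a$, it observes a sample from $Q_{\mu_k(b_k)}$. The learner knows the schedule, the channel and all the sign vectors.

**Proposition B.1.** Fix a schedule and a channel with $R\kappa\le\ell$. There is a choice of sign vectors for which:

1. $\dim(\{g[v]:v\in\mathcal V\},\theta)\le d$ for every $\theta>0$;
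2. $\|\mu_k-\mu_t\|_\infty=\max\{\sqrt q\,|s_k-s_t|,\ \|\omega_k-\omega_t\|_1\}$ for every draw;
3. every learner ever plays $a$ with probability at most $1/4$.

We show that each property holds with probability $1-o(1)$ over the signs.

### B.2 Proof of Property 1

**Few exceptional atoms.** Fix $S\subseteq[N]$ with $|S|=n$. A *chain* for $S$ is a sequence of nonzero vectors $v^1,v^2,\dots\in\mathcal V$ with disjoint supports and the following property. Each $\xi[v^i]|_S$ is at distance less than $\frac{\sqrt n}2\|v^i\|_2$ from the span of the vectors $g_\alpha|_S$ with $\alpha$ in the earlier supports.

Let $m=\lceil(4/c_0)\log N\rceil$, so that $4m\le n/2$. Disjoint supports involve independent signs. Applying (5) successively, a fixed sequence of length $m$ is a chain with probability at most $(2e^{-c_0n})^m$. Since $2|\mathcal V|\le e^{c_0n/2}$, the probability that any $S$ has a chain of length $m$ is at most
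$$N^ne^{-c_0nm/2}\le N^{-n}.$$
Assume from now on that no such chain exists.

For each $S$, let $B$ be the union of the supports of a maximal chain. Then $|B|\le4m$. Every $v\in\mathcal V$ satisfies
$$\|g[v]-\xi[v]\|_2\le2\sqrt q\,\|v\|_1\le4\sqrt q\,\|v\|_2 .$$
By maximality, every $v\in\mathcal V$ supported outside $B$ therefore satisfies
$$\mathrm{dist}\big(g[v]|_S,\ \mathrm{span}\{g_\alpha|_S:\alpha\in B\}\big)\ge\Big(\frac{\sqrt n}2-4\sqrt q\Big)\|v\|_2\ge\frac{\sqrt n}4\|v\|_2.\tag{7}$$

**Reduction to a linear class.** Suppose that $b_1,\dots,b_{n+q}$ is $\eta$-independent, with witnesses $\phi_i$. Its points are necessarily distinct. All function values are multiples of $1/Z$, so we may assume $\eta\ge1/(2Z)$. Let $S$ be the first $n$ points, let $S'$ be the other $q$, and take the set $B$ for $S$.

For $i>n$, write $\phi_i=g[\theta_i]+g[v_i]$, with $\theta_i$ supported in $B$ and $v_i$ supported outside $B$. Since $\|\phi_i|_S\|_2\le\eta$, inequality (7) gives $\|v_i\|_2\le4\eta/\sqrt n$. Hence
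$$\|g[v_i]|_{S'}\|_2\le\sqrt q\,\|v_i\|_1+4\sqrt q\,\|v_i\|_2\le24\eta\sqrt{q/n}\le\eta/2 .$$
With $\mathbf x_i=(g_\alpha(b_i))_{\alpha\in B}$, we obtain
$$\sum_{n<t<i}\langle\theta_i,\mathbf x_t\rangle^2\le\tfrac94\eta^2,\qquad|\langle\theta_i,\mathbf x_i\rangle|>\tfrac\eta2,\qquad\|\theta_i\|_2^2\le4 .$$

Let $\Sigma_i=\eta^2I+\sum_{n<t<i}\mathbf x_t\mathbf x_t^\top$. Then $\theta_i^\top\Sigma_i\theta_i\le25\eta^2/4$, and Cauchy–Schwarz gives $\mathbf x_i^\top\Sigma_i^{-1}\mathbf x_i>1/25$. Each of the $q$ points thus multiplies the determinant by at least $26/25$. Since $\|\mathbf x_i\|_2^2\le q|B|$, bounding the determinant by the trace gives
$$q\log\tfrac{26}{25}\le|B|\log(1+q^2/\eta^2)=O(\log^2K).$$
This is false when $C_0$ is large. So every independent sequence has length less than $n+q\le d$. ∎

### B.3 Proof of Property 2

Consider four distinct atoms with the same $a$. A given sign pattern is absent from all coordinates $b\ne a$ with probability $(15/16)^{N-1}$. There are only $e^{O(\sqrt K)}$ choices of atoms and pattern. So, with probability $1-o(1)$, every such quadruple displays all sixteen patterns.

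The function $\mu_k-\mu_t$ involves at most four atoms. Its largest magnitude away from $a$ is therefore $\|\omega_k-\omega_t\|_1$. Its value at $a$ is $\sqrt q\,(s_k-s_t)$. ∎

### B.4 Proof of Property 3

**One sign vector.** Consider a deterministic observer of an unknown $\xi\in\{\pm1\}^N$. In each of $R$ steps, it adaptively chooses $b_t\in[N]$ and $m_t^+,m_t^-\in G$. It then receives $y_t$ drawn from $Q_{m_t^+}$ or $Q_{m_t^-}$, according to the sign $\xi(b_t)$.

There are at most $K^{9K}$ possible transcripts $\tau=(b_t,m_t^+,m_t^-,y_t)_{t\le R}$. Let
$$p_\xi(\tau)=\prod_tQ_{m_t^{\xi(b_t)}}(y_t).$$
Apply (6) with $\rho=e^{-\ell/2}K^{-2}$, for which $M\rho^2\ge K^2$. By a union bound, with probability $1-o(1)$, every $a$, $i$ and $\tau$ satisfy
$$\frac1M\sum_jp_{\xi_{(a,i,j)}}(\tau)\ge\mathbb E_\xi p_\xi(\tau)-\rho\sqrt{\mathbb E_\xi p_\xi(\tau)^2},\tag{8}$$
where $\xi$ is uniform. This event does not depend on the observer.

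Now fix an observer. Let $\bar Q_t=(Q_{m_t^+}+Q_{m_t^-})/2$ and $\bar p(\tau)=\prod_t\bar Q_t(y_t)$. Then $\bar p$ is a probability distribution on the transcripts that this observer can produce. For either sign,
$$\sum_y\frac{Q_{m_t^\pm}(y)^2}{\bar Q_t(y)}=1+\sum_y\frac{(Q_{m_t^+}(y)-Q_{m_t^-}(y))^2}{2(Q_{m_t^+}(y)+Q_{m_t^-}(y))}\le1+\kappa .$$
By induction on the steps, $\sum_\tau p_\xi(\tau)^2/\bar p(\tau)\le(1+\kappa)^R\le e^\ell$.

Compare the transcript laws for a uniform $\xi$ and for $\xi_{(a,i,j)}$ with uniform $j$. By (8) and Cauchy–Schwarz, their total variation distance is at most
$$\rho\sum_\tau\sqrt{\mathbb E_\xi p_\xi(\tau)^2}\le\rho\Big(\mathbb E_\xi\sum_\tau\frac{p_\xi(\tau)^2}{\bar p(\tau)}\Big)^{1/2}\le K^{-2}.\tag{9}$$

**The whole game.** Replace every $g_\alpha$ by $\xi_\alpha$, and let action $a$ return a channel sample like any other action. Nothing changes until $a$ is first played, so the probability of ever playing $a$ is unchanged.

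Next replace the vectors $\xi_{(a,i,j_i)}$ by independent uniform vectors, one index $i$ at a time. For one replacement, condition on $a$, the other vectors, the learner's random seed, and the channel randomness in rounds with $\omega_{k,i}=0$. What remains is a deterministic observer with at most $R$ steps. By (9), the replacement changes the probability of playing $a$ by at most $K^{-2}$.

After all replacements, the interaction is independent of $a$. The original probability is therefore at most $K/N+(K+1)K^{-2}\le1/4$. ∎

## C Proof of Theorem 5.4

We embed the game in three families of MDPs with action set $[N]$. Unused steps have zero reward and the function class $\{0\}$.

In each family, playing $b$ at the one step that matters has value $\text{const}+\epsilon\mu_k(b)$, where $\epsilon\sqrt q\le1/4$. At that step, Bellman residuals have the form $\epsilon g[v]$ with $v\in\mathcal V$. At the other steps they are constant functions, which have dimension at most one. So Property 1 bounds the DBE dimension by $d$ at every scale.

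By Property 2, the distances between reward functions are the same throughout each family. Giving them to the learner reveals nothing.

Every $b\ne a$ has gap at least $\epsilon s_k(\sqrt q-1)$. In each family, $\sum_ks_k\ge K/4$, and the learner never plays $a$ with probability at least $1/2$. Averaging over the family, some member has expected regret
$$\Omega\big(K\epsilon\sqrt d\big).\tag{10}$$

### C.1 The Stationary Term

Take $Z=1$ and $\omega_{k,0}=1$ for all $k$. Then $\mu_k=\mu$ is constant and $R=K$. At step 1 the reward is zero, and action $b$ leads to state 1 with probability $\frac12+\epsilon\mu(b)$, and otherwise to state 2. Let $r_2(x,b)=\mathbf 1\{x=1\}$. The classes
$$\mathcal F_1=\{\tfrac12+\epsilon g[v]:v\in\mathcal V_+\},\qquad\mathcal F_2=\{r_2\}$$
satisfy completeness.

The channel is Bernoulli, with $\kappa=O(\epsilon^2)$. Take $\epsilon$ to be a small constant multiple of $\sqrt{\ell/K}$. Then $R\kappa\le\ell$, and $\epsilon\sqrt q\le1/4$ because $q\ell\le K$. By (10), the regret is $\Omega(\sqrt{d\Lambda K})$. All rewards are fixed and known, so this bound holds under every form of reward feedback.

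### C.2 Proof of Part (b)

Take $w=\lfloor\ell/4\rfloor$, $Z=Kw$, and
$$\omega_{k,i}=\frac{k-1}K\big(1-|k/w-i|\big)_+,\qquad \epsilon=\min\Big\{\frac{L_\theta w}3,\ \frac1{4\sqrt q}\Big\}.$$
Use a single state, with $r_1^k(b)=\frac12+\epsilon\mu_k(b)$ and $\mathcal F_1$ as in C.1. Completeness holds. Since $\mu_1=0$, revealing $r^1$ gives no information.

The channel is noiseless, so $\kappa=2$. Also $R\le2w$, and hence $R\kappa\le\ell$. By Property 2,
$$\|r_1^{k+1}-r_1^k\|_\infty\le\epsilon\max\Big\{\frac{\sqrt q}K,\ \frac2w+\frac1K\Big\}\le\frac{3\epsilon}w\le L_\theta .$$
By (10), the regret is $\Omega(K\min\{1,\sqrt d\,\Lambda L_\theta\})$. Choosing whichever of this family and the family in C.1 gives the larger bound proves (b). ∎

### C.3 Proof of Part (a)

Take $Z=w$ and $\omega_{k,i}=(1-|k/w-i|)_+$, with $w\le K$ and $\epsilon$ chosen below. Then $s_k=1$ and $R\le2w$.

**The MDP.** Let $\mathcal S=[K^3]$ and $\Gamma=(\epsilon/w)\mathbb Z$. Before the first episode, give each state an independent offset $\sigma(x)\in\Gamma$, with probability mass proportional to $(\frac14-|\sigma|)_+^2$.

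- At step 1, the reward is zero and the next state is uniform on $\mathcal S$.
- At step 2, the reward is $r_2^k(x,b)=\frac12+\sigma(x)+\epsilon\mu_k(b)\in[0,1]$. The next state is 1 with probability $\frac12-\sigma(x)$, and otherwise it is 2.
- At step 3, the reward is $r_3(x,b)=\mathbf 1\{x=1\}$.

The transitions do not depend on $k$. The offsets cancel in the backup:
$$\mathcal T_2^kr_3(x,b)=1+\epsilon\mu_k(b).$$
Completeness therefore holds for the following classes, which do not depend on the offsets:
$$\mathcal F_3=\{r_3\},\qquad\mathcal F_2=\{1+\epsilon g[v]:v\in\mathcal V_+\},\qquad\mathcal F_1=\{\max_bf(b):f\in\mathcal F_2\}.$$

**The channel.** A step-2 state repeats during the $K$ episodes with probability at most $1/K$. Until that happens, each episode uses a fresh offset. The state label can then be treated as part of the learner's random seed.

If $\mu_k(b)=m$, the observation is equivalent to the pair consisting of $\sigma+\epsilon m$ and the next state. Its law satisfies
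$$\sqrt{Q_m(y,\pm)}=\frac{\varphi_\pm(y-\epsilon m)}{\sqrt D},\qquad \varphi_\pm(\sigma)=\big(\tfrac14-|\sigma|\big)\sqrt{\tfrac12\pm\sigma},\qquad D=\sum_{\sigma\in\Gamma}\big(\tfrac14-|\sigma|\big)_+^2,$$
where $\varphi_\pm$ is set to zero outside $[-\frac14,\frac14]$.

The functions $\varphi_\pm$ are 2-Lipschitz. There are $O(w/\epsilon)$ outcomes, and $D=\Omega(w/\epsilon)$. Hence $\kappa\le C_1\epsilon^2$ for an absolute constant $C_1\ge8$.

**Parameters.** Assume $L_\theta>0$, since otherwise C.1 suffices. Set
$$w=\Big\lceil\max\big\{(\ell/L_\theta^2)^{1/3},\ q\ell\big\}\Big\rceil,\qquad\epsilon=\sqrt{\frac{\ell}{2C_1w}} .$$

If $w>K$, then $(\ell/L_\theta^2)^{1/3}>K$. In that case $K\sqrt d\,(\Lambda L_\theta)^{1/3}=O(\sqrt{d\Lambda K})$, and C.1 again suffices.

Otherwise $R\kappa\le\ell$ and $\epsilon\sqrt q\le1/4$, and the channel has at most $K^3$ outcomes. The reward drift is at most $2\epsilon/w\le L_\theta$ per episode. By Property 3, the learner ever plays $a$ at step 2 with probability at most $1/4+1/K\le1/2$. By (10), the regret is
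$$\Omega\big(K\sqrt{d\ell/w}\big)=\Omega\big(K\min\{1,\ \sqrt d\,(\Lambda L_\theta)^{1/3}\}\big).$$
Choosing whichever of this family and the family in C.1 gives the larger bound proves (a). ∎
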